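\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\M{{\mathcal M}}
\def\R{{\mathbb R}}
\def\e{\epsilon}
\def\al{\alpha}
\def\la{\lambda}
\def\supp{\operatorname{supp}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Uniform sparse approximation of individual zonoids and functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zonoid in $\R^{d+1}$, $d\ge2$, can be approximated by a sum of $m$ segments with Hausdorff error $O(m^{-1/2-3/(2d)})$, and this order is sharp for the ball. We ask which individual zonoids, and which individual functions from the convex hull of the ReLU$^k$ dictionary, are approximated in the uniform norm faster than the general bound predicts. First, we prove that the error for a zonoid is $o(m^{-1/2-3/(2d)})$ if and only if its generating measure is singular. Second, we show that on a part of the sphere $S^d$ the answer depends on the parity of $d$. After two arbitrarily small opposite caps are removed, the $o$-bound holds for every function from the convex hull if $d$ is even, and fails for some functions if $d$ is odd. The main tool is a refinement of the theorems of Matou\v sek and Siegel that takes into account the size of the support of the measure.
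\end{abstract}

\section{Introduction}

An error bound that is sharp for a function class need not be sharp for a given member of the class. For $m$-term approximation this effect was studied by Burusheva and Temlyakov \cite{BT}. They proved that the standard $O$-bound becomes an $o$-bound for sums of absolutely convergent series of dictionary elements, and that this may fail for limits of such sums. Their spaces are uniformly smooth, and their counterexamples use specially designed dictionaries. Here we take a classical dictionary and the uniform norm, and ask where between the two classes the $o$-bound stops. In Section \ref{A} we prove it for all functions generated by singular measures. In Section \ref{B} we show that on proper subsets of the sphere it extends further. Section \ref{C} contains the corresponding lower bounds. We turn to precise statements.

Let $\D$ be a symmetric subset of the unit ball of a real Banach space $X$. It is a dictionary in its closed linear span. As in \cite{BT}, the class $A_1^o(\D)$ consists of the sums $\sum_{i\ge1}c_ig_i$ with $g_i\in\D$ and $\sum|c_i|\le1$, and $A_1(\D)$ is its closure. We write $\Sigma_m(\D)$ for the set of linear combinations of $m$ elements of $\D$, and
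$$
\sigma_m(f,\D)_X:=\inf_{s\in\Sigma_m(\D)}\|f-s\|_X .
$$
If the modulus of smoothness of $X$ is of power type $q\in(1,2]$, then $\sigma_m(f,\D)_X=O(m^{1/q-1})$ on $A_1(\D)$. By \cite{BT}, one can replace $O$ by $o$ for each $f\in A_1^o(\D)$, but not in general for $f\in A_1(\D)$.

Throughout the paper $d\ge2$ and $k\ge1$ are integers. Let $S$ be the unit sphere of $\R^{d+1}$ with its surface measure. We write $x=(x_0,x')$ with $x'\in\R^d$, and $t_+:=\max(t,0)$. Our dictionary is
$$
\D:=\{\pm g_\theta:\theta\in S\},\qquad g_\theta(x):=(\theta\cdot x)_+^k ,
$$
and $X=C(\Omega)$, where $\Omega\subset S$ is compact and $\Omega=-\Omega$. The elements of $\Sigma_m(\D)$ are the shallow ReLU$^k$ networks with $m$ neurons. For a finite signed measure $\mu$ on $S$, with total variation $\|\mu\|$, set
$$
f_\mu(x):=\int_S g_\theta(x)\,d\mu(\theta).
$$
Then $A_1(\D)=\{f_\mu:\|\mu\|\le1\}$, and $A_1^o(\D)$ corresponds to discrete measures. It is known that
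\be\label{I1}
\sigma_m(f_\mu,\D)_{C(\Omega)}\le C(d,k)\|\mu\|\,m^{-\al},\qquad \al:=\frac12+\frac{2k+1}{2d}.
\ee
For $k=1$ and $d\ge4$ this is due to Matou\v sek \cite{Ma}. Siegel \cite{Si} settled $d=2,3$ and proved the bound for all $k$ in the setting of a ball in $\R^d$. For the earlier $L_2$ bound see \cite{SX}.

The case $k=1$, $\Omega=S$ comes from convex geometry. A (centered) zonoid is a compact convex set $W\subset\R^{d+1}$ whose support function is $\int_S|\theta\cdot x|\,d\mu(\theta)$ for an even nonnegative measure $\mu$. This measure is unique and is called the generating measure of $W$. Let $e_m(W)$ be the infimum of the Hausdorff distances from $W$ to sums of $m$ segments centered at the origin. By \cite{Ma,Si}, $e_m(W)=O(m^{-1/2-3/(2d)})$. Bourgain, Lindenstrauss and Milman \cite{BLM} proved that this order cannot be improved for the Euclidean ball. Our first result decides the matter for every zonoid.

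\begin{Theorem}\label{IT1} Let $W\subset\R^{d+1}$ be a zonoid with generating measure $\mu$. If $\mu$ is singular with respect to the surface measure, then
$$
e_m(W)=o\big(m^{-\frac12-\frac3{2d}}\big).
$$
Otherwise $e_m(W)\asymp m^{-\frac12-\frac3{2d}}$.
\end{Theorem}

No assumption is made on the support or on the dimension of the singular measure.

We now consider general $k$ and $\Omega$. For a function $v$ on $S$ put
$$
v^\sharp(\theta):=\tfrac12\big(v(\theta)+(-1)^{k+1}v(-\theta)\big),
$$
and define $\mu^\sharp$ for measures in the same way. Since $g_\theta(x)+(-1)^kg_{-\theta}(x)=(\theta\cdot x)^k$, we have
\be\label{I2}
f_{\mu^\sharp}=(f_\mu)^\sharp,\qquad f_\mu(x)-f_{\mu^\sharp}(x)=\frac12\int_S(\theta\cdot x)^k\,d\mu(\theta).
\ee
The same identity shows that all homogeneous polynomials of degree $k$ lie in the span of a fixed finite subset of $\D$. Thus only $\mu^\sharp$ affects the order of approximation. Let $\phi_\mu$ be the density of the absolutely continuous part of $\mu^\sharp$. The set $\Omega$ enters through the great subspheres it contains. Define the compact symmetric set
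$$
G(\Omega):=\{\theta\in S:\ S\cap\theta^\perp\subset\Omega\}.
$$

\begin{Theorem}\label{IT2} Let $\mu$ be a finite signed measure on $S$.

{\rm (i)} If $\phi_\mu=0$ almost everywhere on $G(\Omega)$, then
\be\label{I3}
\sigma_m(f_\mu,\D)_{C(\Omega)}=o(m^{-\al}).
\ee

{\rm (ii)} If $d$ is even and $\Omega\ne S$, then (\ref{I3}) holds with no condition on $\mu$.

{\rm (iii)} Let $d$ be odd or $\Omega=S$. If $\phi_\mu\ne0$ on a set of positive measure in the interior of $G(\Omega)$, then $\sigma_m(f_\mu,\D)_{C(\Omega)}\asymp m^{-\al}$.
\end{Theorem}

This describes all functions with the $o$-bound when $d$ is even, and also when $d$ is odd and the boundary of $G(\Omega)$ has measure zero. For odd $d$ we do not treat densities carried by that boundary.

Let $0<a<1$. Every great subsphere meets the equator $x_0=0$, so $G(\Omega)$ is empty for $\Omega=\{|x_0|\ge a\}$. For $\Omega=\{|x_0|\le a\}$ we have $G(\Omega)=\{|\theta'|\le a\}$. This gives the following corollary.

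\begin{Corollary}\label{IC1} On the pair of caps $\{x\in S:|x_0|\ge a\}$ the bound (\ref{I3}) holds for every function from $A_1(\D)$. On the belt $\{x\in S:|x_0|\le a\}$ it holds for every function from $A_1(\D)$ if and only if $d$ is even.
\end{Corollary}

The substitution $x=(1,z)/|(1,z)|$ turns the first statement into one about networks with biases. Every function from the ReLU$^k$ variation (Barron) space on a bounded subset of $\R^d$ is approximated uniformly by $m$ neurons with error $o(m^{-\al})$. For $d=1$ this is false, as approximation of $z^{k+1}$ by splines with free knots shows.

The upper bounds rest on the following refinement of (\ref{I1}), which we prove in Section \ref{A}. For $K\subset S$ let $n_K(h)$ be the least number of balls of radius $h$ that cover $K$.

\begin{Theorem}\label{IT3} Let $\mu$ be a probability measure on a compact set $K\subset S$. Let $0<h\le1$ and
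\be\label{I4}
m\ge \big(h^{-d}n_K(h)\big)^{1/2}+h^{-1}\log(1/h).
\ee
Then there is a probability measure $\nu$, supported on at most $m$ points of $K$, such that
$$
\|f_\mu-f_\nu\|_{C(S)}\le C(d,k)\,h^k\,m^{-\frac12-\frac1{2d}}.
$$
\end{Theorem}

\begin{Remark}\label{IR1} For $K=S$ we can take $h\asymp m^{-1/d}$, which gives (\ref{I1}). If $n_K(h)=O(h^{-\kappa})$ with $0<\kappa<d$, we can take $h\asymp m^{-2/(d+\kappa)}$. The exponent $\al$ then improves to $\frac12+\frac1{2d}+\frac{2k}{d+\kappa}$. We do not claim that this exponent is sharp.
\end{Remark}

We comment on the origin of the methods. The scheme of the proof of Theorem \ref{IT3}, in which a fixed share of the atoms is repeatedly removed by a partial coloring, is that of \cite{Ma,Si}. Those papers control how many small groups of atoms are crossed by a hyperplane. We measure instead how deeply the groups are cut. The average depth is controlled by the midpoint gap of a convex function, and a volume product argument bounds this gap in terms of the size of $K$. Volume products were used in a related way for approximation by polytopes in \cite{AFM}, and the reweighting procedure goes back to \cite{CW}.

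The role of parity comes from the known fact that inversion of the cosine transform is local around great subspheres only for odd $d$ (see \cite{GW,NRZ}). Part (iii) of Theorem \ref{IT2} combines this fact with the classical bump function argument from numerical integration. Mao and Xu \cite{MX} obtained a lower bound of the same order in $L_2(S)$ for smooth functions and quasi-uniform parameters $\theta_i$.

Below, $C$ and $c$ are positive constants that depend only on $d$ and $k$, unless we say otherwise.

\section{Upper bounds for singular measures}
\label{A}

{\bf Proof of Theorem \ref{IT3}.} Condition (\ref{I4}) implies $h\ge m^{-2/d}$. The theorem is therefore trivial for bounded $m$, and we assume that $m\ge m_0(d,k)$ with $m_0$ large. Since $n_K(h)\le Ch^{-d}$, there is a constant $C_1$ such that $h=C_1m^{-1/d}$ satisfies (\ref{I4}) for all $K$ and all large $m$. Hence we may also assume that $h\le C_1m^{-1/d}$. We derive the theorem from the following lemma.

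\begin{Lemma}\label{AL1} Under these assumptions, let $\mu$ be a probability measure whose support consists of $N>m$ points of $K$. Then there is a probability measure $\mu'$, supported on at most $(1-c)N$ of these points, such that
$$
\|f_\mu-f_{\mu'}\|_{C(S)}\le Ch^km^{k/d}N^{-\al}.
$$
\end{Lemma}

\begin{proof} At least $N/2$ atoms of $\mu$ have mass at most $2/N$. At least $N/(4(d+1))$ of them project radially to the same face of the cube $[-1,1]^{d+1}$. After an orthogonal change of coordinates these atoms have the form
$$
\theta=\frac{(1,z)}{|(1,z)|},\qquad z\in Z\subset Q:=[-1,1]^d .
$$
We identify them with the points of $Z$. Set
$$
r:=\binom{d+k}{k}+2,\qquad L:=\Big\lfloor\frac{N}{8r(d+1)}\Big\rfloor,\qquad \rho:=C_0h\,(m/N)^{1/d},
$$
where $C_0\ge1$. The set $Z$ is covered by $n_K(h)$ sets of diameter at most $Ch$, and $\rho\le C_0h$. So its $\rho$-neighborhood $Z_\rho\subset\R^d$ has volume $|Z_\rho|\le C(C_0h)^dn_K(h)$. By (\ref{I4}),
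$$
\rho^{-d}|Z_\rho|^{1/2}\le CC_0^{-d/2}N ,
$$
with $C$ independent of $C_0$. Fix $C_0=C_0(d,k)$ so large that every subset of $Z$ with at least $N/(8(d+1))$ points satisfies condition (\ref{E1}) of Lemma \ref{EL1}. Then choose $m_0$ so large that $\rho\le1$ and $L\ge32$. Condition (\ref{I4}) also gives $mh\ge1+\log(1/h)$. Since $d\ge2$, it follows that
\be\label{A1}
N\rho\ge\big(1+\log(1/h)\big)(N/m)^{1/2}\ge1+\log(1/\rho).
\ee

{\it Step 1. Choice of groups.} Put $\ell_x(z):=x_0+x'\cdot z$. For $P\subset Z$ define
$$
\tau_P(x):=\min\Big\{\max_{z\in P}(\ell_x(z))_+,\ \max_{z\in P}(-\ell_x(z))_+\Big\}.
$$
This function of $x$ is Lipschitz with constant $\sqrt{d+1}$, and $\tau_P\le\frac12\operatorname{diam}P$ on $S$. The number $\frac12(|a|+|b|-|a+b|)$ equals $\min(|a|,|b|)$ if $ab<0$, and equals zero otherwise. Therefore
\be\label{A2}
\tau_P(x)=\max_{z,z'\in P}\left(\frac{|\ell_x(z)|+|\ell_x(z')|}2-\Big|\ell_x\Big(\frac{z+z'}2\Big)\Big|\right).
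\ee
We construct disjoint sets $P_1,\dots,P_L\subset Z$, of $r$ points each, such that
\be\label{A3}
\operatorname{diam}P_j\le2\rho,\qquad \sum_{j=1}^L\tau_{P_j}(x)\le CN\rho^2\quad\text{for all }x\in S.
\ee

Let $Y$ be a $\rho^2$-net of $S$ with $\#Y\le C\rho^{-2d}$. Suppose that $P_1,\dots,P_{j-1}$ have been chosen, $j\le L$. Put
$$
\Lambda_{j-1}:=\sum_{x\in Y}\exp\Big(\frac1\rho\sum_{i<j}\tau_{P_i}(x)\Big),\qquad
\la(x):=\frac1{\Lambda_{j-1}}\exp\Big(\frac1\rho\sum_{i<j}\tau_{P_i}(x)\Big).
$$
The function $\Phi_0(z):=\sum_{x\in Y}\la(x)|\ell_x(z)|$ is convex and $1$-Lipschitz. At least $N/(8(d+1))$ points of $Z$ are still unused. Apply Lemma \ref{EL1} to them and to $\Phi_0$. In view of (\ref{A2}), it gives a set $P_j$ of $r$ points with
$$
\operatorname{diam}P_j\le2\rho,\qquad \sum_{x\in Y}\la(x)\tau_{P_j}(x)\le r^2\rho^2 .
$$
We have $\tau_{P_j}\le\rho$, and $e^u\le1+2u$ on $[0,1]$. Hence $\Lambda_j\le(1+2r^2\rho)\Lambda_{j-1}$. Since $\Lambda_0=\#Y$, after $L$ steps we obtain
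$$
\sum_{j=1}^L\tau_{P_j}(x)\le\rho\log\Lambda_L\le2r^2L\rho^2+\rho\log\#Y,\qquad x\in Y .
$$
By (\ref{A1}) the right side is at most $CN\rho^2$. Passing from $Y$ to $S$ adds at most $\sqrt{d+1}\,L\rho^2$. This proves (\ref{A3}).

{\it Step 2. Perturbations inside the groups.} By the choice of $r$, there is a nonzero signed measure $w_j$ on the atoms from $P_j$ such that
\be\label{A4}
\int dw_j=0,\qquad\int(\theta\cdot x)^k\,dw_j(\theta)=0\quad\text{for all }x .
\ee
Multiply it by a scalar so that $|w_j|\le\mu$ and $\mu+w_j$ vanishes at one of these atoms. Then $\|w_j\|\le2r/N$. Put
$$
E_j(x):=f_{w_j}(x)=\sum_{z\in P_j}\frac{w_j(\{z\})}{|(1,z)|^k}\,(\ell_x(z))_+^k,\qquad E:=(E_1,\dots,E_L).
$$
By (\ref{A4}), replacing $\ell_x$ by $-\ell_x$ does not change the absolute value of this sum. Hence $|E_j(x)|\le\|w_j\|\,\tau_{P_j}(x)^k$, and (\ref{A3}) yields
\be\label{A5}
\sum_{j=1}^L|E_j(x)|\le C\rho^{k+1},\qquad x\in S .
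\ee

Now let $|x|\le1$. If the numbers $\ell_x(z)$, $z\in P_j$, are all positive or all negative, then $E_j$ vanishes near $x$. Otherwise they all have absolute value at most $2\rho$. Thus on any segment in the unit ball the continuous piecewise polynomial function $E_j$ has derivative bounded by $CN^{-1}\rho^{k-1}$. Multiplying the resulting bound for $\max_j|E_j(x)-E_j(y)|$ by the bound (\ref{A5}), we get
\be\label{A6}
\|E(x)-E(y)\|_{\ell_2}^2\le CN^{-1}\rho^{2k}|x-y|,\qquad x,y\in S .
\ee

{\it Step 3. Partial coloring.} For $l=0,1,\dots$ choose a $C2^{-l}L^{-1/d}$-net $Y_l$ of $S$ with $\#Y_l\le2^{ld}L/32$. For $x\in Y_l$, $l\ge1$, let $\pi_l(x)$ be a nearest point of $Y_{l-1}$. We apply Lemma \ref{EL2} to the following vectors. The vectors $E(x)$, $x\in Y_0$, get the threshold $0$. The vectors $E(x)-E(\pi_l(x))$, $x\in Y_l$, $l\ge1$, get the threshold $4(l(d+1)\log2)^{1/2}$. The assumption of the lemma holds because
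$$
\sum_{l\ge0}2^{-l(d+1)}\,\#Y_l\le L/16 .
$$
We obtain $t\in[-1,1]^L$ with at least $L/2$ coordinates equal to $\pm1$. Summing along the chains $x,\pi_l(x),\pi_{l-1}(\pi_l(x)),\dots$ and using (\ref{A6}), we find
$$
|t\cdot E(x)|\le C\sum_{l\ge1}\sqrt l\,\big(N^{-1}\rho^{2k}2^{-l}L^{-1/d}\big)^{1/2}\le C\rho^kN^{-\frac12-\frac1{2d}}
$$
for $x\in\bigcup_lY_l$. By continuity this holds on all of $S$. The right side is at most $Ch^km^{k/d}N^{-\al}$.

Replacing $t$ by $-t$ if necessary, we may assume that $t_j=1$ for at least $L/4$ indices. Then $\mu':=\mu+\sum_jt_jw_j$ is a probability measure with at most $N-L/4$ atoms, and $f_{\mu'}-f_\mu=t\cdot E$. Lemma \ref{AL1} follows.
\end{proof}

We return to the theorem. By uniform continuity of $g_\theta(x)$, we can replace $\mu$ by a finitely supported probability measure on $K$ with an arbitrarily small change of $f_\mu$. Apply Lemma \ref{AL1} until at most $m$ atoms remain. The values of $N$ at which it is applied exceed $m$ and decrease at least geometrically. So the errors add up to at most $Ch^km^{k/d-\al}=Ch^km^{-1/2-1/(2d)}$. This proves Theorem \ref{IT3}. \qed

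\medskip
Applying the theorem with $K=S$ to the positive and negative parts of a measure, we recover (\ref{I1}). For singular measures we get more.

\begin{Lemma}\label{AL2} Let $\mu\ge0$ be a finite singular measure. Then there are measures $\nu_m\ge0$, supported on at most $m$ points, with $\|\nu_m\|=\|\mu\|$ and $\|f_\mu-f_{\nu_m}\|_{C(S)}=o(m^{-\al})$.
\end{Lemma}

\begin{proof} Take $\e>0$ and a compact set $K$ of surface measure zero with $\mu(S\setminus K)\le\e$. The surface measure of the $h$-neighborhood of $K$ tends to zero with $h$, so $n_K(h)=o(h^{-d})$. Therefore $h=\e m^{-1/d}$ satisfies (\ref{I4}) for large $m$. Apply Theorem \ref{IT3} with this $h$ to the restriction of $\mu$ to $K$. Apply it with the set $S$ and $h=C_1m^{-1/d}$ to the rest of $\mu$. We get a nonnegative measure of mass $\|\mu\|$ with at most $2m$ atoms, for which the error is at most $C(\e^k\|\mu\|+\e)m^{-\al}$. Since $\e$ is arbitrary, the lemma follows.
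\end{proof}

\section{Upper bounds on subsets of the sphere}
\label{B}

Write $G:=G(\Omega)$. We identify integrable functions with absolutely continuous measures. Let $C^\infty_\sharp$ be the space of $v\in C^\infty(S)$ with $v^\sharp=v$, and put $T\xi:=f_\xi$. It is known (see \cite[Appendix D.2]{Ba} or \cite[Section 2.1]{MX}) that $T$ multiplies the spherical harmonics of degree $n$, with $n-k$ odd, by a nonzero number whose absolute value is of order $(n+1)^{-\al d}$. Hence $T$ is a bijection of $C^\infty_\sharp$, and
\be\label{B1}
\|T^{-1}v\|_{L_2(S)}\le C\|v\|_{W_2^{\al d}(S)},\qquad v\in C^\infty_\sharp,
\ee
where $W_2^{\al d}$ is the Sobolev space.

We begin by showing that a density outside $G$ can be exchanged for a singular measure.

\begin{Lemma}\label{BL1} Suppose that the density of the absolutely continuous part of $\mu$ vanishes almost everywhere on $G$. Then for every $\e>0$ there are a singular measure $\nu$ and a measure $\xi$ such that
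$$
f_\mu=f_\nu+f_\xi\quad\text{on }\Omega,\qquad\|\nu\|\le\|\mu\|+\e,\qquad\|\xi\|\le\e .
$$
\end{Lemma}

\begin{proof} The singular part of $\mu$ can be put into $\nu$, and a function with small $L_1$ norm can be put into $\xi$. So it suffices to treat $\mu=\phi\in C^\infty(S)$ with $\supp\phi\subset S\setminus G$.

Let $\omega_y$ be the uniform probability measure on $S\cap y^\perp$. The Funk transform $Rv(y):=\int v\,d\omega_y$ is self-adjoint and preserves continuity and smoothness. For each $\theta\in\supp\phi$ the subsphere $S\cap\theta^\perp$ meets the open set $S\setminus\Omega$. By compactness there is a smooth $\chi\ge0$, supported in $S\setminus\Omega$, with $R\chi>0$ on $\supp\phi$. Put $a:=\phi/R\chi$, extended by zero. This function is smooth. Self-adjointness of $R$ gives
\be\label{B2}
\phi=\int_S(a\omega_y)\,\chi(y)\,dy,\qquad\|\phi\|_{L_1}=\int_S\|a\omega_y\|\,\chi(y)\,dy,
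\ee
where the first integral is taken in the weak$^*$ sense. Let $\nu_j$ be Riemann sums for it, with nodes in $\supp\chi$ and mesh tending to zero. Each $\nu_j$ is carried by finitely many great subspheres and is therefore singular. Moreover, $\nu_j\to\phi$ weak$^*$ and $\limsup\|\nu_j\|\le\|\phi\|_{L_1}$.

The function $(x,y)\mapsto f_{a\omega_y}(x)$ is smooth on the set $x\ne\pm y$. Indeed, on this set $\bar x:=x-(x\cdot y)y\ne0$. Locally we can choose an orthogonal matrix $U$, depending smoothly on $(x,y)$, that maps the basis vectors $e_0,e_1$ to $y$ and $\bar x/|\bar x|$. Then
$$
f_{a\omega_y}(x)=|\bar x|^k\int(\theta_1)_+^k\,a(U\theta)\,d\omega_{e_0}(\theta),
$$
and the right side is smooth.

Take an even function $\zeta\in C^\infty(S)$ that equals $1$ on $\Omega$ and vanishes near $\pm\supp\chi$. Put $F_j:=f_\phi-f_{\nu_j}$. By the smoothness just proved, $\zeta F_j\to0$ in $C^\infty(S)$. Hence $\xi_j:=T^{-1}(\zeta F_j^\sharp)$ tends to zero in $L_2(S)$ by (\ref{B1}), and $f_{\xi_j}=F_j^\sharp$ on $\Omega$. By (\ref{I2}), the functions $F_j-F_j^\sharp$ are homogeneous polynomials of degree $k$ that tend to zero. They can be written as $f_{\xi_j'}$ with $\|\xi_j'\|\to0$. For large $j$ we can take $\nu:=\nu_j$ and $\xi:=\xi_j+\xi_j'$.
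\end{proof}

{\bf Proof of Theorem \ref{IT2}, parts (i) and (ii).} Let $\M$ be the set of measures for which (\ref{I3}) holds. We use the splitting argument of \cite{BT}. The inequality
$$
\sigma_{2m}(f+f',\D)\le\sigma_m(f,\D)+\sigma_m(f',\D)
$$
and (\ref{I1}) show that $\M$ is a linear space, closed in the total variation norm. By Lemma \ref{AL2} it contains all singular measures. By (\ref{I2}) it contains $\mu-\mu^\sharp$ for every $\mu$. If $\mu$ is as in Lemma \ref{BL1}, the same inequality gives
$$
\limsup_{m\to\infty}m^\al\sigma_m(f_\mu,\D)_{C(\Omega)}\le C\e
$$
for every $\e>0$, so $\mu\in\M$. Applying this to $\mu^\sharp$, we obtain (i).

Now let $d$ be even and $\Omega\ne S$. It remains to show that $L_1(S)\subset\M$. By the Hahn--Banach theorem it suffices to prove that a function $\Psi\in L_\infty(S)$ annihilating $\M\cap L_1(S)$ is zero. The preceding paragraph shows that $\Psi^\sharp=\Psi$ and that $\Psi=0$ almost everywhere outside $G$.

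Put $n:=k+d+1$. If $x\in S\setminus\Omega$, then $\theta\cdot x\ne0$ for all $\theta\in G$. Therefore
$$
J(x):=\int_G\Psi(\theta)(\theta\cdot x)^{-n}\,d\theta
$$
is a smooth homogeneous function on the open cone over $S\setminus\Omega$. Let $v\in C^\infty_\sharp$ be supported in $S\setminus\Omega$. Then $T^{-1}v\in\M$, because it generates a function that vanishes on $\Omega$. Lemma \ref{EL3} gives
$$
0=\int_G\Psi\,T^{-1}v=\gamma\int_Sv\,J,\qquad\gamma\ne0 .
$$
Since $d$ is even, $J^\sharp=J$. It follows that $J=0$ on the whole cone.

Fix $y\in S\setminus\Omega$. Differentiating $J$ at $y$, we get for every polynomial $p$ on $\R^{d+1}$
$$
\int_G\Psi(\theta)(\theta\cdot y)^{-n}\,p\Big(\frac\theta{\theta\cdot y}\Big)\,d\theta=0 .
$$
The integrand is even. So we may replace $G$ by the compact set $G^+:=\{\theta\in G:\theta\cdot y>0\}$. The map $\theta\mapsto\theta/(\theta\cdot y)$ is continuous and injective on $G^+$. By the Stone--Weierstrass theorem, $\Psi=0$ almost everywhere on $G^+$, and hence on $S$. This proves (ii). \qed

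\begin{Remark}\label{BR1} Suppose that $G(\Omega)$ has measure zero, as is the case for bounded subsets of $\R^d$. Then Lemma \ref{BL1} applies to every $\mu$. The approximations in Theorem \ref{IT3} and Lemma \ref{AL2} preserve mass. Letting $\e$ tend to zero slowly with $m$, we see that (\ref{I3}) is achieved by sums $\sum_{i\le m}c_ig_{\theta_i}$ with $\sum|c_i|\le\|\mu\|+o(1)$. No such control of the coefficients is asserted in part (ii).
\end{Remark}

\section{Lower bounds for individual functions and zonoids}
\label{C}

{\bf Proof of Theorem \ref{IT2}, part (iii).} The upper bound is (\ref{I1}). In the proof of the lower bound the constants may depend on $\mu$ and $\Omega$. Fix a smooth function $b\ge0$ on $\R$ with $b(0)=1$ and $b=0$ on $[1,\infty)$. Put $b_{\theta,\delta}(\eta):=b(|\eta-\theta|^2/\delta^2)$, $\eta\in S$. By the Lebesgue differentiation theorem for measures,
$$
\lim_{\delta\to0}\delta^{-d}\int b_{\theta,\delta}\,d\mu^\sharp=c\,\phi_\mu(\theta)
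$$
for almost every $\theta$. So there are a set $A$ of positive measure and numbers $c_1,\delta_0>0$ such that
\be\label{C1}
\supp b_{\theta,\delta}\subset G(\Omega),\qquad\Big|\int b_{\theta,\delta}\,d\mu^\sharp\Big|\ge c_1\delta^d
\qquad(\theta\in A,\ \delta\le\delta_0).
\ee

Let $m$ be large and let $s=\sum_{i=1}^ma_ig_{\eta_i}$ be arbitrary. Take $\delta:=c_2m^{-1/d}$, with $c_2$ so small that $A$ contains $3m$ points at mutual distances greater than $2\delta$. The corresponding bumps have disjoint supports. Hence there are $m$ of them, say $b_1,\dots,b_m$, that vanish at all the points $\pm\eta_i$. Choose the signs in
$$
v:=\sum_{j=1}^m\pm b_j^\sharp\in C^\infty_\sharp
$$
according to the signs of the integrals in (\ref{C1}). Then
$$
\supp v\subset G(\Omega),\qquad v(\eta_i)=0,\qquad\int v\,d\mu\ge c_1m\delta^d=c_1c_2^d .
$$
The derivatives of $v$ of order $l$ are $O(\delta^{-l})$. Interpolation between Sobolev norms and (\ref{B1}) show that $u:=T^{-1}v$ satisfies $\|u\|_{L_2}\le C\delta^{-\al d}\le Cm^\al$.

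The function $u$ vanishes outside $\Omega$. This is trivial if $\Omega=S$. If $d$ is odd and $x\in S\setminus\Omega$, then $x^\perp$ does not meet $G(\Omega)$, and $u(x)=0$ by Lemma \ref{EL3}. Consequently $\int_\Omega ug_\theta=Tu(\theta)=v(\theta)$ for every $\theta$, and
$$
c_1c_2^d\le\int v\,d\mu=\int_\Omega u\,(f_\mu-s)\le Cm^\al\|f_\mu-s\|_{C(\Omega)} .
$$
This gives the lower bound for large $m$, and by monotonicity for all $m\ge1$. \qed

\medskip
{\bf Proof of Theorem \ref{IT1}.} Take $k=1$ and $\Omega=S$. The Hausdorff distance between convex sets is the distance in $C(S)$ between their support functions. For any measure $\nu\ge0$ we have
$$
\int|\theta\cdot x|\,d\nu(\theta)=f_\nu(x)+f_\nu(-x).
$$
If $\nu$ is supported on $m$ points, this is the support function of a sum of $m$ segments. Thus the statement for singular $\mu$ follows from Lemma \ref{AL2}, and the general upper bound follows from Theorem \ref{IT3}. Since $\mu$ is even, $\mu^\sharp=\mu$ and the support function of $W$ is $2f_\mu$. Therefore
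$$
e_m(W)\ge2\sigma_{2m}(f_\mu,\D)_{C(S)} .
$$
If $\mu$ is not singular, Theorem \ref{IT2}(iii) gives the lower bound. \qed

\begin{Remark}\label{CR1} Let $\Omega=S$ and $0<\e_m\to0$. The right side of (\ref{I3}) cannot be replaced by $O(\e_mm^{-\al})$, even for discrete measures. Otherwise the Banach space of discrete measures would be the union of the closed sets
$$
\{\mu:\ \sigma_m(f_\mu,\D)\le j\e_mm^{-\al}\text{ for all }m\},\qquad j=1,2,\dots.
$$
By the Baire theorem one of them would contain a ball. Taking differences, we would get $\sigma_{2m}(f,\D)=O(\e_mm^{-\al})$ uniformly on $A_1^o(\D)$, and hence on $A_1(\D)$. This contradicts Theorem \ref{IT2}(iii).
\end{Remark}

\section{Some technical lemmas}
\label{E}

The first lemma is the source of the gain in Theorem \ref{IT3}. As before, $Z_\rho$ is the closed $\rho$-neighborhood of $Z$ in $\R^d$.

\begin{Lemma}\label{EL1} There is a constant $C(d)$ with the following property. Let $\Phi_0$ be a convex $1$-Lipschitz function on $\R^d$, let $0<\rho\le1$, and let $r$ be a positive integer. Suppose that a finite set $Z\subset[-1,1]^d$ satisfies
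\be\label{E1}
\#Z>C(d)\,r\,\rho^{-d}|Z_\rho|^{1/2}.
\ee
Then $Z$ contains a set $P$ of $r$ points such that for all $z,z'\in P$
$$
|z-z'|\le2\rho,\qquad\frac{\Phi_0(z)+\Phi_0(z')}2-\Phi_0\Big(\frac{z+z'}2\Big)\le\rho^2 .
$$
\end{Lemma}

\begin{proof} Put $\Phi(y):=\Phi_0(y)+|y|^2$. Its Legendre transform $\Phi^*$ is a finite convex function. For $z\in Z$ put $F_z(p):=\Phi^*(p)-p\cdot z+\Phi(z)\ge0$ and
$$
B_z:=\{p:F_z(p)\le\rho^2\}=\{p:\ \Phi(y)\ge\Phi(z)+p\cdot(y-z)-\rho^2\text{ for all }y\}.
$$
Taking $y=z+p/|p|$, we see that all the sets $B_z$ lie in the ball $|p|\le2\sqrt d+3$. If $p\in B_z\cap B_{z'}$, take $y=(z+z')/2$ and average the two inequalities. This gives
$$
\frac{\Phi_0(z)+\Phi_0(z')}2-\Phi_0\Big(\frac{z+z'}2\Big)+\frac{|z-z'|^2}4\le\rho^2 .
$$
So it suffices to find $r$ sets $B_z$ with a common point. Suppose that there are none. Then
\be\label{E2}
\sum_{z\in Z}|B_z|\le Cr .
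\ee

Fix a subgradient $p_z$ of $\Phi$ at $z$. Then $F_z(p_z)=0$, so $B_z$ is a convex body with $p_z$ in its interior. Define
$$
A_z:=\{y:\ (y-z)\cdot(p-p_z)<\rho^2\text{ for all }p\in B_z\}.
$$
By John's theorem, $B_z$ lies in a translate of a centered ellipsoid $\mathcal E$ with $|\mathcal E|\le d^d|B_z|$. Then $B_z-p_z\subset2\mathcal E$. Thus $A_z-z$ contains the interior of $\frac12\rho^2\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. Since $|\mathcal E||\mathcal E^\circ|$ depends only on $d$,
\be\label{E3}
|A_z|\,|B_z|\ge c\rho^{2d}.
\ee

Let $y\in A_z$. The convex function $p\mapsto F_z(p)-(y-z)\cdot(p-p_z)$ is zero at $p_z$ and positive on the boundary of $B_z$. It therefore attains its global minimum at some $p\in B_z$. This means that $y$ is a subgradient of $\Phi^*$ at $p$, or equivalently that $p$ is a subgradient of $\Phi$ at $y$. We draw two conclusions.

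First, by strong convexity $\Phi(z)\ge\Phi(y)+p\cdot(z-y)+|z-y|^2$. Together with $p\in B_z$ this gives $|z-y|\le\rho$. Hence $A_z\subset Z_\rho$.

Second, if $\Phi$ is differentiable at $y$, then $\nabla\Phi(y)\in B_z$. A convex function is differentiable almost everywhere, so almost every $y$ belongs to fewer than $r$ of the sets $A_z$.

Therefore $\sum_z|A_z|\le r|Z_\rho|$. By (\ref{E2}), (\ref{E3}) and the Cauchy--Schwarz inequality,
$$
c\rho^d\,\#Z\le\sum_{z\in Z}\big(|A_z||B_z|\big)^{1/2}\le Cr|Z_\rho|^{1/2}.
$$
The constants here depend only on $d$. This contradicts (\ref{E1}) if $C(d)$ is large enough.
\end{proof}

The next lemma is the partial coloring theorem of Lovett and Meka \cite{LM}. They state it for finitely many vectors, with $|t_j|\ge1-\delta$ for an arbitrarily small $\delta>0$. The form below follows by compactness of the cube.

\begin{Lemma}\label{EL2} Let $u_1,u_2,\ldots\in\R^L$, and let the thresholds $\beta_i\ge0$ satisfy $\sum_i\exp(-\beta_i^2/16)\le L/16$. Then there is $t\in[-1,1]^L$ such that $|t\cdot u_i|\le\beta_i\|u_i\|_{\ell_2}$ for all $i$, and $|t_j|=1$ for at least $L/2$ indices $j$.
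\end{Lemma}

The last lemma is a version of the Fourier inversion formula for the cosine transform (see \cite{Ko,NRZ}). We include a proof, since we need it for all $k$.

\begin{Lemma}\label{EL3} There is a constant $\gamma=\gamma(d,k)\ne0$ such that
$$
T^{-1}v(\theta)=\gamma\int_Sv(x)(\theta\cdot x)^{-k-d-1}\,dx
$$
whenever $v\in C^\infty_\sharp$ and $\theta^\perp\cap\supp v=\emptyset$. If $d$ is odd, both sides are zero.
\end{Lemma}

\begin{proof} Put $\xi:=T^{-1}v$ and extend $v=f_\xi$ to $\R^{d+1}$ by homogeneity of degree $k$. Let $\psi$ be a smooth function supported in a small neighborhood of $\theta$ in $\R^{d+1}$. Put $\hat\psi(x):=\int\psi(w)e^{-iw\cdot x}dw$. We compute $I:=\int_{\R^{d+1}}v\hat\psi$ in two ways.

For $\eta\in S$, the integral of $\hat\psi$ over the hyperplane $\eta\cdot x=t$ equals $(2\pi)^d\int_\R\psi(s\eta)e^{-ist}ds$. Since $\psi$ vanishes near the origin, this is the derivative of order $k+1$ of the Schwartz function
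$$
q_\eta(t):=(2\pi)^d\int_\R\psi(s\eta)(-is)^{-k-1}e^{-ist}\,ds .
$$
Integration by parts gives $\int(\eta\cdot x)_+^k\hat\psi(x)\,dx=(-1)^{k+1}k!\,q_\eta(0)$. Multiply by $\xi(\eta)$ and integrate over $S$. Since $\xi^\sharp=\xi$, the ranges $s>0$ and $s<0$ contribute equally. We obtain, with a constant $\gamma_1\ne0$,
$$
I=\gamma_1\int_{\R^{d+1}}\psi(w)\,\xi(w/|w|)\,|w|^{-k-d-1}\,dw .
$$

On the other hand, insert the factor $e^{-\e|x|}$ into $I$ and use polar coordinates in $x$. This gives
$$
I=(k+d)!\lim_{\e\to0+}\int_{\R^{d+1}}\psi(w)\int_Sv(x)(\e+iw\cdot x)^{-k-d-1}\,dx\,dw .
$$
The product $w\cdot x$ is bounded away from zero for $w\in\supp\psi$ and $x\in S\cap\supp v$, so we may put $\e=0$. Since $\psi$ is arbitrary, comparison of the two expressions gives the formula. Finally, the substitution $x\mapsto-x$ multiplies the integrand in the formula by $(-1)^d$. Hence the integral vanishes for odd $d$.
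\end{proof}

\begin{thebibliography}{99}

\bibitem{AFM} S. Arya, G.D. da Fonseca and D.M. Mount, Polytope approximation and the Mahler volume, Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms (2012), 29--42.

\bibitem{Ba} F. Bach, Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res., {\bf 18} (2017), no. 19, 1--53.

\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math., {\bf 162} (1989), 73--141.

\bibitem{BT} L. Burusheva and V. Temlyakov, Sparse approximation of individual functions, arXiv:1911.02593.

\bibitem{CW} B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete Comput. Geom., {\bf 4} (1989), 467--489.

\bibitem{GW} P. Goodey and W. Weil, Centrally symmetric convex bodies and the spherical Radon transform, J. Differential Geom., {\bf 35} (1992), 675--688.

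\bibitem{Ko} A. Koldobsky, Fourier analysis in convex geometry, American Mathematical Society, 2005.

\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput., {\bf 44} (2015), 1573--1582.

\bibitem{MX} T. Mao and J. Xu, Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere, arXiv:2510.04060.

\bibitem{Ma} J. Matou\v sek, Improved upper bounds for approximation by zonotopes, Acta Math., {\bf 177} (1996), 55--73.

\bibitem{NRZ} F. Nazarov, D. Ryabogin and A. Zvavitch, On the local equatorial characterization of zonoids and intersection bodies, Adv. Math., {\bf 217} (2008), 1368--1380.

\bibitem{Si} J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

\bibitem{SX} J.W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365.

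\end{thebibliography}
\end{document}
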